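# Parametrizations of fixed-rank matrix polynomials: a sharp lower bound and closure-free factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex $m\times n$ matrix polynomials of degree at most $d$ and rank at most $r<\min\{m,n\}$ form the union of the closures of $rd+1$ bilinearly parametrized families. A recent alternating least squares method is built on this description. We determine the cost of removing the closures. If $\min\{m,n\}\ge r+2$, exactly $\binom{r+d}{d}$ bilinear families are needed, however they are parametrized. With four blocks of variables instead of two, $rd+1$ explicit families suffice, and each of them equals an irreducible component. With three blocks, $2rd-r+1$ families suffice. Lastly, for $r,d\ge2$, we give inputs of rank exactly $r$ on which the error of the alternating method after $k$ iterations is not $o(k^{-1/2})$, whatever the initialization.

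## 1. Introduction

Every matrix of rank at most $r$ is a product of two factors with inner dimension $r$, and every such product has rank at most $r$. This turns low-rank approximation into an unconstrained problem that is a linear least squares problem in each factor.

For matrix polynomials, the factors must also respect a degree bound. Fix $d\ge1$ and $0<r<\min\{m,n\}$. Let $\mathcal X$ be the set of complex $m\times n$ matrix polynomials of degree at most $d$ and normal rank at most $r$. Dmytryshyn, Dopico, and Van Dooren [9, Theorem 4.13-(iii)] proved that
$$
\mathcal X=\overline{\mathcal C_0}\cup\overline{\mathcal C_1}\cup\dots\cup\overline{\mathcal C_{rd}}. \tag{1.1}
$$
Here $\mathcal C_a$ is the set of products $L(\lambda)R(\lambda)$ in which the degree bounds for the $r$ rows of $R$ are as equal as possible and add up to $a$, and the columns of $L$ have the complementary bounds (see Definition 1). Das, Dmytryshyn, Dopico, and Gulliksson [3] use (1.1) to attack
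$$
\min_{S\in\mathcal X}\|P(\lambda)-S(\lambda)\|_F
$$
by alternating least squares over each $\mathcal C_a$. They point out that the closures are unnecessary for pencils but not in general, and they propose the study of other parametrizations.

The closures affect the algorithm. If $P\in\mathcal X$ lies in none of the sets $\mathcal C_a$, then the error can tend to zero only if the factors diverge. The gradient convergence theorem [3, Theorem 4], however, assumes bounded factors. We ask whether a better parametrization can remove this defect while keeping the structure that alternating least squares needs.

Call a map on a finite-dimensional complex vector space *$k$-affine* if its variables split into $k$ blocks and it is affine in each block when the others are fixed. Let $N_k$ be the least number of $k$-affine maps whose images have union exactly $\mathcal X$. The number of variables is unrestricted. Our results are as follows.

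* **Two blocks.** If $\min\{m,n\}\ge r+2$, then
$$N_2=\binom{r+d}{d}.$$
Under the same condition, every 2-affine parametrization of a dense subset of $\overline{\mathcal C_a}$ has its image inside $\mathcal C_a$, so the families used in [3] cannot be enlarged. The size condition cannot be dropped. If $\min\{m,n\}>2r$, the same count holds for arbitrary polynomial maps of degree at most two.
* **More blocks.** For all $r<\min\{m,n\}$, we have $N_3\le 2rd-r+1$ and $N_4=rd+1$. We give an explicit 4-affine map whose image is exactly $\overline{\mathcal C_a}$. It has at most $r^2d/4$ more variables than the parametrization in [3].
* **Convergence.** For $r,d\ge2$, there are $P\in\mathcal X$ on which every run of the algorithm in [3] has an error that is not $o(k^{-1/2})$.

For instance, if $r=d=10$ and $m,n\ge12$, then two blocks require $184756$ families and four blocks require $101$.

Section 2 reviews earlier work. Section 3 classifies bilinear parametrizations for constant matrices, and Section 4 deduces the lower bound for matrix polynomials. The closure-free factorization is constructed in Section 5. Section 6 treats convergence, and Section 7 lists what remains open.

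## 2. State-of-the-art for parametrizations of bounded-rank sets

**The case of matrices, $d=0$.** Linear spaces of matrices of bounded rank have been studied since Flanders [11]. Classifications are available when the space is large [1, 4] or the rank is small [10]. We use the Schur complement identities of this theory. Our hypothesis is of a different kind, namely that a bilinear map has dense image, and we are not aware of an earlier classification of such maps.

**The case of matrix pencils, $d=1$.** Here $\mathcal X$ is the union of the $r+1$ sets $\mathcal C_a$ themselves [6]. De Terán, Dopico, and Landsberg [7] proved that these sets are closed and are the irreducible components of $\mathcal X$. Our construction reduces to their description when $d=1$.

**The case of matrix polynomials, $d\ge1$.** The generic eigenstructures were found in [8], and the corresponding factorizations in [9]. The need for closures is discussed in [9, Remark 4.14 and Example 4.15]. That discussion concerns the particular sets $\mathcal C_a$, whereas our lower bound concerns all bilinear maps. To our knowledge, no closure-free multilinear parametrization of the sets $\overline{\mathcal C_a}$ was known for general $r$ and $d$. Diverging factors caused by a non-closed image are familiar from tensor approximation [5]. Methods that impose the rank through kernel conditions, such as [14], are outside our scope.

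## 3. Bilinear parametrizations of low-rank matrices

Let $\mathcal M_r$ be the set of $m\times n$ matrices of rank at most $r$. In this section, $\min\{m,n\}\ge r+2$, and $B:X\times Y\to\mathcal M_r$ is a bilinear map whose image is Zariski dense in $\mathcal M_r$. Matrices with no rows or no columns are allowed.

### 3.1. Preliminary information about bilinear maps

Let $S=\operatorname{diag}(I_r,0)$ and $w=\left[\begin{smallmatrix}A&\alpha\\ \beta&\delta\end{smallmatrix}\right]$. For small $w$, the matrix $S+w$ has rank at most $r$ if and only if
$$
\delta=\beta(I+A)^{-1}\alpha. \tag{3.1}
$$
In particular, if $S+tw\in\mathcal M_r$ for all $t$, then
$$
\delta=0,\qquad \beta\alpha=0,\qquad \beta A\alpha=0. \tag{3.2}
$$

Call $(x,y)$ *regular* if $B(x,y)$ has rank $r$ and $B(x,Y)+B(X,y)$ has dimension $r(m+n-r)$. This sum is the image of the differential of $B$, so it is then the whole tangent space of $\mathcal M_r$. Since the image of $B$ is dense, the regular points form a nonempty Zariski open set.

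The size condition enters through the following lemma.

**Lemma 1.** *Let $(\alpha,\beta):Y\to\mathbb C^{p\times k}\times\mathbb C^{l\times q}$ be linear and surjective, with $k,l\ge2$. Let $f,g,h$ be linear matrix-valued functions on $Y$ of compatible sizes.*

(a) *If $g\alpha=0$ on $Y$, then $g=0$. If $\beta f=0$ on $Y$, then $f=0$. These statements use only the surjectivity of $\alpha$ and of $\beta$, respectively.*

(b) *If $\beta h\alpha=0$ on $Y$, then $h=0$.*

(c) *If $\beta f+g\alpha=0$ on $Y$, then $f=C\alpha$ and $g=-\beta C$ for a unique constant matrix $C$.*

*Proof.* (a) Polarization gives $g(y)\alpha(y')+g(y')\alpha(y)=0$. If $\alpha(y)e_j=0$, then $g(y)\alpha(y')e_j=0$ for all $y'$, so $g(y)=0$. The subspaces $\{\alpha e_1=0\}$ and $\{\alpha e_2=0\}$ span $Y$, hence $g=0$. The second claim follows by transposition.

For the other parts, write $Y=Y_0\oplus Y_1\oplus Y_2$, where $Y_0=\ker\alpha\cap\ker\beta$, $Y_0\oplus Y_1=\ker\beta$, and $Y_0\oplus Y_2=\ker\alpha$. Write $y=y_0+y_1+y_2$ accordingly.

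(b) Scaling the three components separately gives $\beta(y_2)h(y_i)\alpha(y_1)=0$ for $i=0,1,2$. Thus $h(y_0)=0$, $h(y_1)\alpha(y_1)=0$, and $\beta(y_2)h(y_2)=0$. Now apply (a).

(c) By (a), $g$ vanishes on $\ker\beta$ and $f$ vanishes on $\ker\alpha$. Hence $\beta(y_2)f(y_1)=-g(y_2)\alpha(y_1)$. Taking $\beta(y_2)=e_1e_i^T$ shows that row $i$ of $f$ is a constant row times $\alpha$. So $f=C\alpha$, with $C$ unique because $\alpha$ is surjective. Then $(g+\beta C)\alpha=0$, and (a) finishes the proof. ∎

**Lemma 2.** *Let $(x_0,y_0)$ be regular. There are bases and an integer $0\le s\le r$ such that $B(x_0,y_0)=\operatorname{diag}(I_s,I_{r-s},0)$ and, with the same partition,*
$$
B(x_0,y)=\begin{bmatrix}a_{11}&a_{12}&\alpha_1\\0&a_{22}&0\\0&\beta_2&0\end{bmatrix},\qquad
B(x,y_0)=\begin{bmatrix}b_{11}&0&0\\b_{21}&b_{22}&\alpha_2\\ \beta_1&0&0\end{bmatrix}. \tag{3.3}
$$
*The linear maps $y\mapsto(\alpha_1,\beta_2)$ and $x\mapsto(\alpha_2,\beta_1)$ are surjective.*

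*Proof.* Choose bases with $B(x_0,y_0)=\operatorname{diag}(I_r,0)$. Every element of $B(x_0,Y)$ and of $B(X,y_0)$ satisfies (3.2). Let $\mathcal H_1$ and $\mathcal H_2$ be the spaces of pairs $(\alpha,\beta)$ that occur in these two spaces. By regularity, $\mathcal H_1+\mathcal H_2$ is the space $\mathcal H$ of all pairs.

For nonzero $u\in\mathbb C^{n-r}$ and $v\in\mathbb C^{m-r}$, the map $\varphi_{u,v}(\alpha,\beta)=(\alpha u,\beta^Tv)$ sends $\mathcal H$ onto $\mathbb C^{2r}$. The nondegenerate quadratic form $(p,q)\mapsto q^Tp$ vanishes on $\varphi_{u,v}(\mathcal H_i)$, so each of these two subspaces has dimension at most $r$. They are therefore complementary. Consequently, if $h_i\in\mathcal H_i$ and $\varphi_{u,v}(h_1+h_2)=0$, then $\varphi_{u,v}(h_1)=0$. It follows that $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, and that the projection $\pi$ onto $\mathcal H_1$ along $\mathcal H_2$ preserves every $\ker\varphi_{u,v}$.

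The pair $(pz^T,0)$ lies in $\ker\varphi_{u,v}$ for all $v$ and all $u$ with $z^Tu=0$. Such nonzero $u$ exist because $n-r\ge2$. Hence $\pi(pz^T,0)=(\Pi_zp\,z^T,0)$ for some matrix $\Pi_z$. Comparing $z=e_i$, $e_j$, and $e_i+e_j$ shows that $\pi(\alpha,0)=(\Pi\alpha,0)$ for a single matrix $\Pi$. Symmetrically, $\pi(0,\beta)=(0,\beta\Pi')$.

Since $\beta\alpha=0$ on both $\mathcal H_1$ and $\mathcal H_2$, we have $\Pi'\Pi=0$ and $(I-\Pi')(I-\Pi)=0$. Thus $\Pi'=I-\Pi$. After a similarity transformation of the leading block, $\Pi=\operatorname{diag}(I_s,0)$. This gives the last block rows and columns in (3.3), together with the surjectivity claims.

Finally, $\beta A\alpha=0$ reads $\beta_2a_{21}\alpha_1=0$ on $Y$ and $\beta_1b_{12}\alpha_2=0$ on $X$. Lemma 1(b) gives $a_{21}=0$ and $b_{12}=0$. ∎

### 3.2. Classification of the bilinear maps with dense image

**Theorem 1.** *Let $\min\{m,n\}\ge r+2$, and let $B:X\times Y\to\mathcal M_r$ be bilinear with Zariski dense image. Then*
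$$
B(x,y)=L_1(x)R_1(y)+L_2(y)R_2(x) \tag{3.4}
$$
*for linear maps $L_1,R_1,L_2,R_2$, where the two products have inner dimensions $s$ and $r-s$. At every regular point, with $K=\ker B(x,y)$,*
$$
\operatorname{im}L_1(x)=\operatorname{span}B(x,Y)K,\qquad \operatorname{im}L_2(y)=\operatorname{span}B(X,y)K. \tag{3.5}
$$
*In particular, $s$ and the two summands in (3.4) are determined by $B$.*

*Proof.* Use the bases of Lemma 2, and let $c_{ij}$, $1\le i,j\le3$, be the blocks of $B(x,y)$. We apply (3.1) to
$$
B(x_0+\theta x,\;y_0+ty)=B(x_0,y_0)+tB(x_0,y)+\theta B(x,y_0)+t\theta B(x,y) \tag{3.6}
$$
and expand in $t$ and $\theta$. The coefficients of $t\theta$, $t^2\theta$, and $t\theta^2$ give
$$
\begin{aligned}
c_{33}&=\beta_1\alpha_1+\beta_2\alpha_2,\\
0&=\beta_2(c_{23}-a_{22}\alpha_2-b_{21}\alpha_1)+(c_{31}-\beta_1a_{11})\alpha_1,\\
0&=\beta_1(c_{13}-b_{11}\alpha_1-a_{12}\alpha_2)+(c_{32}-\beta_2b_{22})\alpha_2.
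\end{aligned}
$$
Apply Lemma 1(c) to the second identity with $x$ fixed, and to the third with $y$ fixed. We obtain matrices $\rho(x)$ and $\rho'(y)$, linear in their arguments by uniqueness, such that
$$
\begin{aligned}
c_{31}&=\beta_1a_{11}+\beta_2\rho, & c_{23}&=(b_{21}-\rho)\alpha_1+a_{22}\alpha_2,\\
c_{32}&=\beta_1\rho'+\beta_2b_{22}, & c_{13}&=b_{11}\alpha_1+(a_{12}-\rho')\alpha_2.
\end{aligned}
$$
Putting $x=x_0$ in the formula for $c_{31}$ gives $\rho(x_0)=0$. Putting $y=y_0$ in the formula for $c_{32}$ gives $\rho'(y_0)=0$. Define
$$
B'(x,y)=\begin{bmatrix}b_{11}\\ b_{21}-\rho\\ \beta_1\end{bmatrix}\begin{bmatrix}a_{11}&\rho'&\alpha_1\end{bmatrix}
+\begin{bmatrix}a_{12}-\rho'\\ a_{22}\\ \beta_2\end{bmatrix}\begin{bmatrix}\rho&b_{22}&\alpha_2\end{bmatrix}.
$$
This map has the form (3.4). It agrees with $B$ when $x=x_0$ and when $y=y_0$. For all $(x,y)$, it agrees with $B$ in the last block row and the last block column.

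It remains to show that the leading $r\times r$ block $\Delta$ of $B-B'$ vanishes. Both $B$ and $B'$ satisfy (3.1) along (3.6). Subtracting the two identities and taking the terms of total degree four in $t,\theta$ gives
$$
\begin{bmatrix}\theta\beta_1&t\beta_2\end{bmatrix}\Delta\begin{bmatrix}t\alpha_1\\ \theta\alpha_2\end{bmatrix}=0.
$$
That is,
$$
\beta_2\Delta_{21}\alpha_1=0,\qquad \beta_1\Delta_{12}\alpha_2=0,\qquad \beta_2\Delta_{22}\alpha_2+\beta_1\Delta_{11}\alpha_1=0.
$$
Lemma 1(b) gives $\Delta_{21}=0$ and $\Delta_{12}=0$. Lemma 1(c), with $x$ fixed, gives a matrix $C(x)$ such that
$$
\Delta_{22}(x,y)\alpha_2(x)=C(x)\alpha_1(y),\qquad \beta_1(x)\Delta_{11}(x,y)=-\beta_2(y)C(x).
$$
The entries of $C$ are quadratic forms in $x$. They vanish whenever a column of $\alpha_2(x)$ or a row of $\beta_1(x)$ vanishes.

Take the entries of $\alpha_2$ and $\beta_1$ as part of a coordinate system on $X$. Every monomial of $C$ must then contain a variable from each of the first two columns of $\alpha_2$, and one from the first row of $\beta_1$. This is impossible in degree two, so $C=0$. Lemma 1(a) now gives $\Delta_{22}=0$ and $\Delta_{11}=0$, which proves (3.4).

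At a regular point, $[L_1\ L_2]$ has full column rank, so $K=\ker R_1(y)\cap\ker R_2(x)$. Therefore the right-hand sides in (3.5) are contained in the left-hand sides. The right-hand sides together span $\operatorname{im}B(x,y)$, because the tangent space of $\mathcal M_r$ maps $K$ onto this image. So equality holds. The summands in (3.4) are the projections of $B(x,y)$ onto these two complementary subspaces. They are thus determined on a dense set, and hence everywhere. ∎

## 4. Two-block parametrizations of low-rank matrix polynomials

### 4.1. Preliminary information about matrix polynomials

We write $\|S\|_F$ for the Frobenius norm of all the coefficients of $S$. For $S$ of degree at most $d$, the value $S(\infty)$ is the coefficient of $\lambda^d$. Put $\mathbb P^1=\mathbb C\cup\{\infty\}$.

**Definition 1.** A *pattern* of length $r$ is a list $\sigma\in\{0,\dots,d\}^r$, considered up to order. Put $|\sigma|=\sum_i\sigma_i$ and
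$$
\mathcal F_\sigma=\{LR:\ L\in\mathbb C[\lambda]^{m\times r},\ R\in\mathbb C[\lambda]^{r\times n},\ \deg L_{*i}\le d-\sigma_i,\ \deg R_{i*}\le\sigma_i\}.
$$
Let $\mathcal F_\sigma^\circ$ consist of those $S\in\mathcal F_\sigma$ with $\operatorname{rank}S(\mu)=r$ for all $\mu\in\mathbb P^1$. A pattern is *balanced* if its entries differ by at most one. The set $\mathcal C_a$ is $\mathcal F_\sigma$ for the balanced pattern with $|\sigma|=a$.

There are $\binom{r+d}{d}$ patterns of length $r$. We define $L(\infty)$ and $R(\infty)$ column by column and row by row, using the degree bounds, so that $S(\infty)=L(\infty)R(\infty)$.

We use the following results of Forney [12].

* A polynomial matrix $R$ with row degrees $\sigma_i$ is a *minimal basis* of its rational row space if and only if $R(\mu)$ has full row rank for all $\mu\in\mathbb P^1$.
* Every rational subspace has a minimal basis, and its row degrees are unique up to order.
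* If $R$ is a minimal basis and $q$ is a rational row with $qR$ polynomial of degree at most $d$, then $q$ is polynomial and $\deg q_i\le d-\sigma_i$.

The next lemma collects standard consequences; compare [9].

**Lemma 3.**

(a) *Every matrix polynomial of any size, of degree at most $d$ and normal rank at most $r$, has a factorization with some pattern of length $r$. In particular, $\mathcal X=\bigcup_\sigma\mathcal F_\sigma$.*

(b) *If $\mathcal F_\sigma^\circ\cap\mathcal F_\tau\neq\emptyset$, then $\sigma=\tau$.*

(c) *The set $\mathcal F_\sigma$ is irreducible, and $\mathcal F^\circ_\sigma$ is a nonempty Zariski open subset of it. Evaluation at any $\mu\in\mathbb P^1$ maps $\mathcal F_\sigma$ onto $\mathcal M_r$.*

*Proof.* For (a), take for $R$ a minimal basis of the row space. The corresponding $L$ has no zero column, so the row degrees of $R$ are at most $d$. If the rank is less than $r$, add zero summands.

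For (b), the right factors in both factorizations are minimal bases of the same space.

For (c), the set $\mathcal F_\sigma$ is a polynomial image of a vector space, and openness follows because $\mathbb P^1$ is projective. The rows $R_{i*}=e_i^T+\lambda^{\sigma_i}e_{i+1}^T$ and the columns $L_{*i}=e_i+\lambda^{d-\sigma_i}e_{i+1}$ give an element of $\mathcal F_\sigma^\circ$. Finally, $L(\mu)$ and $R(\mu)$ can be chosen arbitrarily. ∎

### 4.2. Rigidity of the two-block parametrizations

**Theorem 2.** *Let $\min\{m,n\}\ge r+2$. If the image of a 2-affine map $B$ lies in $\mathcal X$ and contains a Zariski dense subset of $\mathcal F_\tau$, then this image is contained in $\mathcal F_\tau$.*

*Proof.* Replace $B$ by its homogenization $\xi\eta B(x/\xi,y/\eta)$. This map is bilinear, and its image contains that of $B$. It still takes values in $\mathcal X$, because $\mathcal X$ is a closed cone. So we may assume that $B:X\times Y\to\mathcal X$ is bilinear.

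By Lemma 3(c), Theorem 1 applies to $B_\mu(x,y):=B(x,y)(\mu)$ for every $\mu\in\mathbb P^1$. It gives a unique decomposition $B_\mu=B_{1,\mu}+B_{2,\mu}$, with inner dimensions $s(\mu)$ and $r-s(\mu)$.

We claim that the summands depend polynomially on $\mu$. Fix $\mu_0\in\mathbb C$. Choose generic bases $\{x_i\}$ of $X$ and $\{y_j\}$ of $Y$, so that all the pairs $(x_i,y_j)$ are regular for $B_{\mu_0}$. They remain regular for $\mu$ near $\mu_0$.

At each of these pairs, the two subspaces in (3.5) are spanned by vectors that are holomorphic in $\mu$. Their dimensions are lower semicontinuous and add up to $r$, so they are locally constant. Thus $s(\mu)$ is locally constant, and the projections $B_{1,\mu}(x_i,y_j)$ are holomorphic near $\mu_0$.

The same argument for the reversed polynomial shows that $\mu^{-d}B_{1,\mu}$ is holomorphic at infinity. By Liouville's theorem, $B_{1,\mu}$ is a polynomial in $\mu$ of degree at most $d$, and so is $B_{2,\mu}$. Moreover, $s$ is constant.

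Now form the block matrix polynomial $[B_{1,\lambda}(x_i,y_j)]_{i,j}$. By (3.4), it has rank at most $s$ at every point. Lemma 3(a) factors it with a pattern of length $s$. Extending the blocks of the two factors linearly, we obtain $B_{1,\lambda}(x,y)=L_1(x)R_1(y)$ with polynomial factors of that pattern. The same argument applies to $[B_{2,\lambda}(x_i,y_j)]_{j,i}$, with a pattern of length $r-s$.

Hence the image of $B$ lies in $\mathcal F_\sigma$, where $\sigma$ joins the two patterns. The image meets $\mathcal F_\tau^\circ$, so $\sigma=\tau$ by Lemma 3(b). ∎

**Remark 1.** If the image of a polynomial map is dense in $\overline{\mathcal C_a}$, then it contains a nonempty Zariski open subset of $\overline{\mathcal C_a}$, and so a dense subset of $\mathcal C_a$. Therefore, for $\min\{m,n\}\ge r+2$, every 2-affine parametrization of a dense subset of $\overline{\mathcal C_a}$ has its image inside $\mathcal C_a$.

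### 4.3. The number of families

For smaller ranks, the two-block structure can be replaced by a bound on the degree.

**Lemma 4.** *Let $\min\{m,n\}>2r$, and let $f$ be a polynomial map of degree at most two with values in $\mathcal X$. If its image contains Zariski dense subsets of both $\mathcal F_\sigma$ and $\mathcal F_\tau$, then $\sigma=\tau$.*

*Proof.* Consider the pairs $(S,S')\in\mathcal F_\sigma\times\mathcal F_\tau$ for which $S+S'$ has rank $2r$ at every point of $\mathbb P^1$. They form a nonempty Zariski open set, by Lemma 3(c) for the joined pattern of length $2r$. So we can choose such a pair with $S=LR=f(x)$ and $S'=L'R'=f(x')$. The columns of $[L\ L']$ and the rows of $\left[\begin{smallmatrix}R\\R'\end{smallmatrix}\right]$ are then minimal bases.

For some $M$ of degree at most $d$, we have
$$
(1+t)^2f\Big(\frac{x+tx'}{1+t}\Big)=S+tM+t^2S',
$$
and this matrix has rank at most $r$ for all $t$.

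Complete the two minimal bases to bases over $\mathbb C(\lambda)$. In these bases, $S=\operatorname{diag}(I_r,0,0)$ and $S'=\operatorname{diag}(0,I_r,0)$. Identity (3.1) gives
$$
t\begin{bmatrix}M_{22}+tI&M_{23}\\M_{32}&M_{33}\end{bmatrix}
=t^2\begin{bmatrix}M_{21}\\M_{31}\end{bmatrix}(I+tM_{11})^{-1}\begin{bmatrix}M_{12}&M_{13}\end{bmatrix}.
$$
Comparing the coefficients of $t$, $t^2$, and $t^3$ shows that $T:=M_{12}$ is invertible, that $M_{21}=T^{-1}$, and that all the other blocks vanish. Hence
$$
M=\begin{bmatrix}L&L'\end{bmatrix}\begin{bmatrix}TR'\\T^{-1}R\end{bmatrix}
=\begin{bmatrix}L'T^{-1}&LT\end{bmatrix}\begin{bmatrix}R\\R'\end{bmatrix}.
$$
By the last of Forney's results above, $T^{-1}R$ is polynomial with row degrees at most $\tau_i$, and $LT$ is polynomial with column degrees at most $d-\tau_i$. So $S=(LT)(T^{-1}R)\in\mathcal F_\tau$. Since $S\in\mathcal F_\sigma^\circ$, we get $\sigma=\tau$. ∎

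**Theorem 3.** *If $\min\{m,n\}\ge r+2$, then $N_2=\binom{r+d}{d}$. If $\min\{m,n\}>2r$, then $\binom{r+d}{d}$ is also the least number of polynomial maps of degree at most two whose images have union $\mathcal X$.*

*Proof.* The upper bound is Lemma 3(a). Conversely, suppose that finitely many images have union $\mathcal X$. Each $\mathcal F_\tau$ is irreducible, so one of the images contains a Zariski dense subset of it. No image can do this for two different patterns. For 2-affine maps this follows from Theorem 2 and Lemma 3(b),(c), and for quadratic maps it is Lemma 4. ∎

Thus a two-block method with fewer families, all lying in $\mathcal X$, must miss some $P\in\mathcal X$ when $\min\{m,n\}\ge r+2$. For this $P$, no bounded sequence of parameters has an error tending to zero.

**Example 1.** The condition $\min\{m,n\}\ge r+2$ cannot be dropped. Take $r=2$, $n=3$, $d=3$, and any $m\ge3$. There are ten patterns, and two of them have $|\sigma|=2$. We replace these two families by the single bilinear map that sends $(Q,w)$ to the matrix with rows $Q_{i*}\times w$. Here $\times$ is the cross product, $Q\in\mathbb C[\lambda]^{m\times3}$ has degree at most $1$, and $w\in\mathbb C[\lambda]^3$ has degree at most $2$. This map takes values in $\mathcal X$.

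Suppose that $S\in\mathcal X$ lies in none of the other eight families. Then $S$ has normal rank two, and its row space has a minimal basis $R$ with $|\sigma|=2$. The vector $w=R_{1*}\times R_{2*}$ has coprime entries and degree two.

The map $q\mapsto q\times w$ is therefore injective on the six-dimensional space of rows of degree at most one. Its values lie in the row space of $R$. The elements of that row space of degree at most three form a space of dimension $(4-\sigma_1)+(4-\sigma_2)=6$. So every row of $S$ has the form $q\times w$, and $N_2\le9$.

## 5. Closure-free factorizations with three and four blocks

From now on, we assume only $0<r<\min\{m,n\}$.

### 5.1. Formulation of the factorization

A rational matrix is *proper* if it is finite at infinity, *strictly proper* if it vanishes there, and *biproper* if it is proper with a proper inverse. We write $[\,\cdot\,]_+$ for the polynomial part, and $D_\sigma=\operatorname{diag}(\lambda^{\sigma_1},\dots,\lambda^{\sigma_r})$.

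Every nonsingular rational matrix has a Wiener–Hopf factorization $WD_\tau H$ at infinity, where $W$ is unimodular, $H$ is biproper, and $\tau\in\mathbb Z^r$ [13]. We call $\tau$ its *indices*.

The sets $\mathcal C_a$ use the most balanced pattern. We start instead from the least balanced one and deform it.

**Definition 2.** For $0\le a\le rd$, write $a=\ell d+t$ with $0\le t<d$. Let
$$\sigma=(0,\dots,0,t,d,\dots,d)$$
be the pattern of length $r$ with $\ell$ entries equal to $d$, where the entry $t$ is omitted if $t=0$. Call an $r\times r$ matrix $Z$ *admissible* if
$$
Z_{ij}\in\operatorname{span}\{\lambda^{-k}:0<k<\sigma_j-\sigma_i\}\qquad\text{for all }i,j.
$$
For polynomial $L,R$ with pattern $\sigma$ and admissible $Z$, define
$$
\Psi_a(L,R,Z)=\big[L(I-Z)\big]_+\,\big[(I-Z)^{-1}R\big]_+ . \tag{5.1}
$$

The matrix $Z$ has at most $\sum_{i,j}\max\{\sigma_j-\sigma_i,0\}\le r^2d/4$ free coefficients, independently of $m$ and $n$. For $d=1$, it is zero.

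Partition the indices into three possibly empty groups, according to whether $\sigma_i=0$, $0<\sigma_i<d$, or $\sigma_i=d$. From here on, subscripts of $Z$ refer to this partition. The matrix $Z$ is strictly block upper triangular, and (5.1) becomes
$$
\begin{aligned}
\Psi_a={}&L_1\big[R_1+Z_{12}R_2+(Z_{13}+Z_{12}Z_{23})R_3\big]_+\\
&+[L_2-L_1Z_{12}]_+[R_2+Z_{23}R_3]_+ +[L_3-L_1Z_{13}-L_2Z_{23}]_+R_3.
\end{aligned}
$$
So $\Psi_a$ is 4-affine in the blocks $L$, $R$, $(Z_{12},Z_{13})$, and $Z_{23}$. Its restrictions to $Z_{12}=0$ and to $Z_{23}=0$ are 3-affine in $L$, $R$, and $Z$.

**Example 2.** Let $r=d=a=2$, so that $\sigma=(0,2)$ and the only possibly nonzero entry of $Z$ is $z/\lambda$. Let the columns of $L$ be $p=p_0+\lambda p_1+\lambda^2p_2$ and a constant $u$. Let the rows of $R$ be a constant $v^T$ and $q^T=(q_0+\lambda q_1+\lambda^2q_2)^T$. Then
$$
\Psi_2=p\,v^T+u\,q^T+z\big(p_0q_1^T-p_1q_0^T+\lambda(p_0q_2^T-p_2q_0^T)\big).
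$$
By Theorem 4 below, these polynomials are exactly the limits of products of an $m\times2$ pencil and a $2\times n$ pencil.

### 5.2. The image of the factorization

The first step uses the polynomial-part maps that are standard in polynomial system theory; see, e.g., [13].

**Lemma 5.** *Let $Z$ be admissible, and let $\tau$ be the indices of $(I-Z)^{-1}D_\sigma$. Then $\tau$ is a pattern with $|\tau|=a$, and the image of $\Psi_a(\cdot,\cdot,Z)$ is $\mathcal F_\tau$.*

*Proof.* Put $G=(I-Z)^{-1}$, which is biproper, and write $GD_\sigma=WD_\tau H$. Taking determinants gives $|\tau|=a$. The matrices
$$
D_\tau^{-1}W^{-1}=HD_\sigma^{-1}G^{-1},\qquad \lambda^{-d}WD_\tau=\lambda^{-d}GD_\sigma H^{-1}
$$
are proper. The rows of $W^{-1}$ and the columns of $W$ are nonzero polynomial vectors, so $0\le\tau_i\le d$.

The map $R\mapsto\widetilde R=[GR]_+$ is a bijection of $\mathbb C[\lambda]^{r\times n}$ onto itself, with inverse $\widetilde R\mapsto[G^{-1}\widetilde R]_+$. The difference $G^{-1}\widetilde R-R$ is strictly proper. Therefore $D_\sigma^{-1}R$ is proper if and only if
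$$D_\sigma^{-1}G^{-1}\widetilde R=H^{-1}D_\tau^{-1}W^{-1}\widetilde R$$
is proper. Thus $W^{-1}\widetilde R$ ranges over all polynomial matrices with row degrees at most $\tau_i$.

In the same way, for $\widetilde L=[LG^{-1}]_+$, the matrix $\lambda^{-d}LD_\sigma$ is proper if and only if $\lambda^{-d}\widetilde LGD_\sigma$ is proper. So $\widetilde LW$ ranges over all polynomial matrices with column degrees at most $d-\tau_i$. Since $\Psi_a=(\widetilde LW)(W^{-1}\widetilde R)$, the result follows. ∎

Next we show that all patterns with sum $a$ occur. In geometric terms, this is an existence question for extensions of vector bundles on $\mathbb P^1$, a subject studied in [16]. We give a direct proof, which uses McNaughton's wrap-around rule from scheduling [15].

**Lemma 6.** *Let $\tau$ be a pattern with $|\tau|=a$ and*
$$
\sum_{\tau_i\le t}\tau_i\ge t. \tag{5.2}
$$
*Then there is an admissible $Z$ with $Z_{23}=0$ such that $(I-Z)^{-1}D_\sigma$ has indices $\tau$.*

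*Proof.* Let $f=(f_1,\dots,f_p)$ list the positive entries of $\sigma$, with $t$ last if $t>0$. Reorder the coordinates so that $\sigma=(0,\dots,0,f)$. We first construct $\Phi\in\mathbb C[\lambda]^{p\times r}$ such that $D_f^{-1}\Phi D_\tau$ is proper and multiplication by $\Phi$ is a bijection
$$
\{x\in\mathbb C[\lambda]^r:\deg x_i<\tau_i\}\longrightarrow\{y\in\mathbb C[\lambda]^p:\deg y_j<f_j\}. \tag{5.3}
$$

Arrange $a$ positions in consecutive bins of lengths $f_1,\dots,f_p$. Position $k$ of bin $j$, for $0\le k<f_j$, represents the basis vector $\lambda^ke_j$. Order $\tau$ decreasingly, and fill the positions with consecutive intervals of lengths $\tau_1,\dots,\tau_r$. By (5.2), an interval that meets bin $j$ has length at most $f_j$. Each interval meets at most two bins. Define the columns of $\Phi$ by
$$
\Phi_{*i}=\begin{cases}
0,&\text{if }\tau_i=0,\\
\lambda^ke_j,&\text{if interval $i$ lies in bin $j$ and starts at position $k$},\\
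\lambda^{d-\tau_i}e_j+e_{j+1},&\text{if interval $i$ meets bins $j$ and $j+1$}.
\end{cases}
$$
Then $D_f^{-1}\Phi D_\tau$ is proper.

Form the bipartite graph that joins each vector $\lambda^k\Phi_{*i}$, $0\le k<\tau_i$, to the positions of its nonzero coefficients. This graph has a perfect matching, in which the vectors of interval $i$ are matched to the positions of that interval. This is clear for an interval inside one bin. If the interval has $o$ positions in bin $j+1$, match the vectors with $k<o$ into bin $j+1$ and the others into bin $j$.

The graph also has no cycle. Indeed, the vectors that join bin $j$ to bin $j+1$ all come from one interval, so each position is joined to at most one position of the next bin. A position in the lowest bin visited by a cycle would need two such connections. Hence the perfect matching is unique, and the matrix of (5.3) has determinant $\pm1$.

We now construct $Z$. By (5.3), there are polynomial matrices $\Theta,\Theta'$ with $\Phi\Theta=I$ and $\Phi\Theta'=\lambda^{-1}D_f$, where $\lambda D_\tau^{-1}\Theta'$ is proper. The first identity shows that $\Phi$ forms the last $p$ rows of a unimodular matrix $W$. The second shows that $D_f^{-1}\Phi D_\tau$ has full row rank at infinity, so it forms the last $p$ rows of a biproper matrix $H^{-1}$. Therefore
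$$
WD_\tau H=\begin{bmatrix}A&C\\0&D_f\end{bmatrix}.
$$

Absorbing the outer Wiener–Hopf factors of $A$ into $W$ and $H$, we may assume $A=D_\gamma$. Determinants give $\sum_i\gamma_i=0$. If some $\gamma_i\ge1$, then
$$x=W^{-1}e_i=\lambda^{-\gamma_i}D_\tau He_i$$
is a nonzero element of the left-hand space in (5.3), and $\Phi x=0$. This is impossible, so $\gamma=0$.

Expand at infinity to write $C=C'D_f+Z'D_f+C''$. Here $C'$ is polynomial, $C''$ is proper, and column $j$ of $Z'$ contains only the powers $\lambda^{-k}$ with $0<k<f_j$. Then
$$
WD_\tau H=\begin{bmatrix}I&C'\\0&I\end{bmatrix}\begin{bmatrix}I&Z'\\0&I\end{bmatrix}D_\sigma\begin{bmatrix}I&C''\\0&I\end{bmatrix}.
$$
So $Z=\left[\begin{smallmatrix}0&Z'\\0&0\end{smallmatrix}\right]$ has the required properties. ∎

**Lemma 7.** *Every pattern $\tau$ with $|\tau|=a$ occurs as the indices of $(I-Z)^{-1}D_\sigma$ for an admissible $Z$ with $Z_{12}=0$ or $Z_{23}=0$.*

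*Proof.* By Lemma 6, we may assume that $\nu:=\sum_{\tau_i\le t}\tau_i<t$. Then $t>0$, and no $\tau_i$ equals $t$. Put $\nu'=\sum_{\tau_i\ge t}(d-\tau_i)$. We have $\nu-\nu'\equiv a\equiv t\pmod d$ and $\nu-\nu'<t$. Hence $\nu-\nu'\le t-d$, and so $\nu'\ge d-t$.

This is condition (5.2) for the pattern $d-\tau$, whose sum $rd-a$ has remainder $d-t$. Lemma 6 gives
$$(I+\widehat Z)D_{d-\sigma}=WD_{d-\tau}H,$$
where $\widehat Z$ is admissible for $d-\sigma$ and is supported in the rows with $\sigma_i=d$. Taking inverse transposes and multiplying by $\lambda^d$, we get
$$(I-\widehat Z^T)D_\sigma=W^{-T}D_\tau H^{-T}.$$
The matrix $Z=-\widehat Z^T$ is admissible and satisfies $Z_{12}=0$ and $Z^2=0$, which completes the proof. ∎

The last lemma uses a pair of subspaces in the manner of Strømme's description of Quot schemes [17].

**Lemma 8.** $\overline{\mathcal C_a}\subseteq\bigcup_{|\tau|=a}\mathcal F_\tau$.

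*Proof.* Let $\gamma$ be the balanced pattern with sum $a$. The products $LR\in\mathcal C_a$ in which $L$ has full column normal rank are dense in $\mathcal C_a$. For such a product, put
$$
V=\operatorname{span}_{\mathbb C}\{\lambda^kL_{*i}:0\le k\le\gamma_i\},\qquad V'=\operatorname{span}_{\mathbb C}\{\lambda^kL_{*i}:0\le k<\gamma_i\}.
$$
These spaces consist of vector polynomials of degree at most $d$, and they have dimensions $a+r$ and $a$. They satisfy $V'+\lambda V'\subseteq V$, and $V$ contains the columns of $LR$. By compactness of Grassmannians, a pair of spaces with these properties exists for every $S\in\overline{\mathcal C_a}$.

Multiplication by $1$ and by $\lambda$ defines an $(a+r)\times a$ pencil from $V'$ to $V$. Every nontrivial combination of the two maps is injective. So the Kronecker form consists of $r$ blocks of sizes $(\tau_i+1)\times\tau_i$, with $\sum_i\tau_i=a$.

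This means that $V$ has a basis of the form $\{\lambda^kl_i:1\le i\le r,\ 0\le k\le\tau_i\}$. In particular, $\tau_i\le d$ and $\deg l_i\le d-\tau_i$. Expanding the columns of $S$ in this basis gives $S\in\mathcal F_\tau$. ∎

**Theorem 4.** *Let $d\ge1$ and $0<r<\min\{m,n\}$. For every $0\le a\le rd$,*
$$
\operatorname{im}\Psi_a=\bigcup_{|\tau|=a}\mathcal F_\tau=\overline{\mathcal C_a}.
$$
*In particular, $\|P-\Psi_a(L,R,Z)\|_F$ attains its minimum for every $P$. Moreover, $N_4=rd+1$ and $N_3\le2rd-r+1$.*

*Proof.* The first equality follows from Lemmas 5 and 7. Lemma 8 gives $\overline{\mathcal C_a}\subseteq\operatorname{im}\Psi_a$.

The sets $\overline{\mathcal C_b}$ are Zariski closed, since they are closures of polynomial images. By (1.1), every irreducible subset of $\mathcal X$ lies in one of them. By Lemmas 8 and 3(b), a set $\mathcal F_\tau^\circ$ with $|\tau|=a$ does not meet $\overline{\mathcal C_b}$ for $b\ne a$. Hence the irreducible set $\operatorname{im}\Psi_a$ lies in $\overline{\mathcal C_a}$. The image is thus closed, and the minimum is attained.

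The same observation shows that the $rd+1$ sets $\overline{\mathcal C_a}$ are the irreducible components of $\mathcal X$. So at least $rd+1$ polynomial maps are needed, and $N_4=rd+1$.

By Lemmas 5 and 7, the two 3-affine restrictions of $\Psi_a$ already cover its image. For the $r+1$ values of $a$ divisible by $d$, the map $\Psi_a$ is itself 3-affine. Thus $N_3\le(r+1)+2(rd-r)$. ∎

## 6. Convergence analysis

Algorithm 1 of [3] fixes a balanced pattern and minimizes $\|P-LR\|_F$ alternately over $R$ and over $L$. We show that the missing boundary points also limit its speed.

Unbalanced patterns exist whenever $r,d\ge2$. The smallest example, with $r=d=2$, is
$$
P(\lambda)=\begin{bmatrix}1&0&0\\ \lambda^2&0&0\\0&1&\lambda^2\end{bmatrix}\in\mathcal F^\circ_{(0,2)}.
$$

**Theorem 5.** *Let $P\in\mathcal F_\tau^\circ$ with $\tau$ unbalanced. Let $S^{(k)}$ be the approximation after $k$ iterations of alternating least squares over $\mathcal C_a$. For every $a$, every initialization, and every choice of least squares solutions,*
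$$
\limsup_{k\to\infty}\sqrt k\,\|P-S^{(k)}\|_F>0.
$$
*If the factors are bounded, then the error does not tend to zero.*

*Proof.* Define
$$
g(\kappa)=\min\{\|P-LR\|_F:\ \|L\|_F\le\kappa,\ \|R\|_F\le\kappa\},
$$
where the factors have the pattern of $\mathcal C_a$. By Lemma 3(b), $P\notin\mathcal C_a$. So $g(\kappa)>0$, which proves the last claim. The function $1/g$ is semialgebraic and therefore polynomially bounded at infinity [2, Proposition 2.6.1]. Thus $g(\kappa)\ge\kappa^{-N}$ for some $N$ and all large $\kappa$.

Let $S_j=L_jR_j$ be the product after the $j$th half-step, and put $\varepsilon_j=\|P-S_j\|_F$. Each $S_{j+1}$ is the orthogonal projection of $P$ onto a subspace that contains $S_j$. Hence
$$
\|S_{j+1}-S_j\|_F^2=\varepsilon_j^2-\varepsilon_{j+1}^2. \tag{6.1}
$$
Suppose that the first claim fails. Since $\varepsilon_j$ is nonincreasing, $\varepsilon_j=o(j^{-1/2})$.

The matrix $P(\mu)$ has rank $r$ on the unit circle. So there is $c>0$ such that, for large $j$, the $r$th singular value of $S_j(\mu)$ is at least $c$ whenever $|\mu|=1$. Both factors then have full rank on the circle. If step $j+1$ changes $R$, then at each such $\mu$,
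$$
R_{j+1}-R_j=L_j^\dagger(S_{j+1}-S_j)=R_jS_j^\dagger(S_{j+1}-S_j),
$$
where $\dagger$ denotes the Moore–Penrose inverse. By Parseval's identity,
$$
\|R_{j+1}\|_F\le\|R_j\|_F\big(1+c^{-1}\sqrt{d+1}\,\|S_{j+1}-S_j\|_F\big).
$$
The same estimate holds for a step that changes $L$.

By (6.1) and the Cauchy–Schwarz inequality,
$$
\sum_{2^i\le j<2^{i+1}}\|S_{j+1}-S_j\|_F\le2^{i/2}\varepsilon_{2^i}=o(1).
$$
Consequently, $\|L_j\|_F$ and $\|R_j\|_F$ are at most $j^{o(1)}$. The bound on $g$ now gives $\varepsilon_j\ge j^{-o(1)}$, which is a contradiction. ∎

## 7. Conclusions and future work

When $\min\{m,n\}\ge r+2$, the closures in (1.1) cannot be removed by any two-block parametrization with fewer than $\binom{r+d}{d}$ families. A third block of variables brings the number down to $O(rd)$. A fourth gives exactly one family for each irreducible component, while each block subproblem remains a linear least squares problem.

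The polynomials missed by the sets $\mathcal C_a$ are non-generic in $\mathcal X$. Our lower bounds therefore concern exact coverage and worst-case inputs, and they are consistent with the good behaviour on random inputs reported in [3].

Three questions remain. We have not determined $N_2$ when $r=\min\{m,n\}-1$, where Example 1 shows that other bilinear maps appear. For $N_3$, we have only $rd+1\le N_3\le2rd-r+1$. Finally, Theorem 4 guarantees that minimizers exist, but we have not analysed or tested alternating least squares on the factorization (5.1).
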